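# Optimally Auditing Adversarial Agents with Type-Dependent Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who pays agents according to their own reports can discourage fraud with costly audits. Das, Yu and Zhang compute a near-optimal audit policy against the agents' worst equilibrium, provided that the penalty for a false report does not depend on the agent's true type. This excludes fines that grow with the amount overclaimed, and audits that catch some types more often than others. We give a fully polynomial additive approximation scheme for every penalty matrix that has a threshold property and a sorting property. This class contains their model and natural forms of both extensions, and the principal's valuations may be arbitrary. Unless P = NP, neither property can be dropped, and the running time cannot be made polynomial in the number of bits of accuracy. In the original model, we reduce the running time at any fixed accuracy from quadratic to nearly linear in the number of types.

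## 1 Introduction

Agencies that pay benefits, grant tax relief or extend credit act on information supplied by applicants, and they can afford to check only part of it. Applicants, in turn, adjust their claims to the chance of being checked. Which claims should be audited, and how often?

Das, Yu and Zhang [5] model this question as a game. A principal announces an audit probability for each of $m$ possible reports, and a mass $n$ of agents responds with the equilibrium she likes least. Their main theorem finds a $2n\epsilon$-optimal policy in $O(m^2)$ time. It assumes that any two agents who file the same false report face the same penalty. Liars then rank the false reports identically, so it is enough to consider equilibria in which they all file the same one. Noisy verification and richer penalties are left open there.

As an example of what is missing, take two applicants who claim the largest benefit. One narrowly fails to qualify, and the other is entitled to almost nothing. A fine proportional to the overpayment treats them differently. So does an audit that detects one kind of concealment more easily than another. The two applicants may now prefer different lies. In general, liars can spread over linearly many reports in exponentially many ways, so the principal can no longer enumerate the equilibria.

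**Our contributions.** We allow the expected penalty to depend on both the true type and the report. We call the penalties *ordered* if the liars always lie below some threshold type and their reports are always monotone in a fixed ranking of the types (Definition 1). Below, $R$ bounds the magnitude of the payoffs.

1. For all ordered penalties, we compute an $n\epsilon$-optimal policy in time polynomial in the input length and $R/\epsilon$ (Theorem 1). This covers all games of [5], fines that are affine in the overclaim, and a range of noisy audits (Proposition 1). We also drop their assumptions that valuations are monotone and that audits cost no more than penalties. The same algorithm maximizes social welfare (§3.2).
2. For the games of [5], we show that $m$ cutoff policies suffice, and we improve the running time to $O(mK\log(2m/K))$, where $K=\min\{m,\lceil R/\epsilon\rceil\}$ (Theorem 2). This is always $O(m^2)$, and it is $O(m\log m)$ when $R/\epsilon$ is fixed.
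3. We show that Theorem 1 cannot be strengthened in three directions unless P = NP (Theorem 3). Its dependence on $1/\epsilon$ cannot be made polylogarithmic. Without sorting, even a fixed accuracy is hard to reach. Without the threshold property, there is no fully polynomial scheme.

### 1.1 Related Work

The closest work is [5]. We take from it the game, the pessimistic objective, and the observation that type-independent penalties lead to threshold equilibria. Other algorithmic models of auditing concern a single attacker [2] or strategic classification [6, 7]. In particular, Ebrahimi and Franceschetti [6] allocate audits across the features of a classifier. They give an algorithm exponential in the number of features and prove hardness under an inspection cap.

In the economics of tax enforcement, fines proportional to the evaded tax go back to Yitzhaki [18]. Border and Sobel [3] design payments and audits jointly. Cutoff audit rules, which inspire Section 4, appear in [13, 14].

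Audit probabilities act like prices on reports, with truth-telling as a type-dependent outside option. Our sorting property is a form of the single-crossing condition of screening theory [12]. Unit-demand pricing is APX-hard by a reduction from vertex cover [8], whose vertex and edge agents we adapt in Theorem 3(b). Van Lent, Golak and Grigoriev [11] give a fully polynomial scheme for a one-dimensional pricing problem by rounding utilities. We cannot round in this way, because an arbitrarily small change in an audit probability can switch a report and change the principal's value by a large amount.

We use three general ideas from earlier work: restricting a pessimistic leader to full-dimensional best-response regions [16], solving one linear program per region [4], and trimming the lists of a dynamic program [9, 17]. The new ingredients are the exchange and raising lemmas (Lemmas 3 and 4), which let us trim without relaxing any incentive constraint.

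## 2 Audit Mechanism Problem

**Basic setup.** Types and reports lie in $[m]=\{0,\dots,m-1\}$, where $m\ge2$. Type $i$ has mass $nq_i>0$, and $\sum_iq_i=1$. Report $k$ is paid $x_k=\operatorname{pay}(k)$, with $0<x_0<\dots<x_{m-1}$. The principal obtains $\operatorname{val}(i,k)$ when type $i$ reports $k$. She commits to an *audit vector* $p\in[0,1]^m$, audits report $k$ with probability $p_k$, and pays $\lambda\ge0$ per audit.

An audited agent pays an expected penalty $\operatorname{pen}(i,k)\ge0$, with $\operatorname{pen}(i,i)=0$. If audits can miss a lie, this is the fine times the detection probability. We assume that a certain audit deters every lie:
$$\operatorname{pen}(i,k)>x_k-x_i\qquad\text{for all }i<k.\tag{1}$$

A game is *standard* if $\operatorname{val}(i,k)\ge\operatorname{val}(i,l)$ for all $i\le k\le l$, and $\operatorname{pen}(i,k)\ge\max\{x_k,\lambda\}$ for all $i\ne k$. The games of [5] are the standard games with *type-independent* penalties, meaning $\operatorname{pen}(i,k)=\operatorname{pen}(k)$ for $i\neq k$. We make these further assumptions only where stated.

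**Agents' utilities and strategies.** Type $i$ gets
$$U_{i,k}(p)=x_k-p_k\operatorname{pen}(i,k)$$
from report $k$. Its best responses are $A_i(p)=\arg\max_kU_{i,k}(p)$, and in an equilibrium each type mixes over its best responses. Reporting below one's type is never a best response. We call $p$ *strict* if every type has a unique best response.

Report $k$ is *profitable* for $i$ if $U_{i,k}(p)>x_i$. This happens exactly when $k>i$ and
$$p_k<\tau_{i,k}:=\frac{x_k-x_i}{\operatorname{pen}(i,k)}.$$
By (1), $0<\tau_{i,k}<1$.

**Principal's utility.** An agent of type $i$ who reports $k$ contributes
$$w_{i,k}(p)=\operatorname{val}(i,k)-U_{i,k}(p)-\lambda p_k.$$
The principal's utility in the worst equilibrium is therefore
$$V(p)=n\sum_iq_i\min_{k\in A_i(p)}w_{i,k}(p).$$
Let $V^*=\sup_pV(p)$. This supremum need not be attained [5], and we call $p$ *$\epsilon$-optimal* if $V(p)\ge V^*-\epsilon$. Put
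$$R=\max_{i,k}|\operatorname{val}(i,k)|+x_{m-1}+\lambda.$$
Then $|w_{i,k}(p)|\le R$ whenever $U_{i,k}(p)\ge x_i$. Inputs are rational, and $L$ denotes the bit length of the game.

**Ordered penalties.** We replace type-independence by two of its consequences.

**Definition 1.** The penalties have the *threshold property* if $\tau_{i,k}\ge\tau_{j,k}$ for all $i<j<k$. They are *sorted* if there is a linear order $\prec$ on the types such that, for every $p$,
$$i\prec j,\quad A_i(p)=\{k\},\quad A_j(p)=\{l\},\quad k\ne i,\quad l\ne j\qquad\Longrightarrow\qquad k\le l.$$
They are *ordered* if both properties hold.

The threshold property says that a report profitable for one type is profitable for every lower type. The order $\prec$ need not agree with the order of payments.

**Proposition 1.** Subject to (1), the following penalties are ordered. The formulas are for $i<k$.

(a) *Type-dependent detection:* $\operatorname{pen}(i,k)=d_if(k)$ with $d,f>0$, where $d_i/(x_{m-1}-x_i)$ is nondecreasing on $i<m-1$. Without the last condition, these penalties are still sorted.

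(b) *Fines on the overclaim, with report-dependent detection:* $\operatorname{pen}(i,k)=e_k\big(f(k)+a(x_k-x_i)\big)$, where $e_k>0$, $a\ge0$, and $f(k)/x_k$ is nonnegative and nonincreasing.

(c) Any penalties such that, for all $i<j$, the function
$$\Gamma_{i,j}(k)=(x_k-x_j)\left(\frac{\operatorname{pen}(i,k)}{\operatorname{pen}(j,k)}-1\right),\qquad k>j,$$
is nondecreasing and takes values in $[0,x_j-x_i]$.

Constant $d$ in (a) gives all type-independent penalties. Family (b) includes repayment of any multiple of the overclaim plus a fixed fee. For $a,f>0$ it satisfies the inequalities in (c) strictly. So ordered penalties contain an open subset of the $\binom m2$-dimensional space of penalties for over-reporting, whereas type-independent penalties have at most $m$ parameters.

## 3 Optimal Audits with Ordered Penalties

Proofs omitted from Sections 2 and 3 are in Appendix A.

### 3.1 Optimizing the principal's utility

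**Theorem 1 (Utility-optimal).** For every game with ordered penalties and every $0<\epsilon\le R$, Algorithm 1 computes an $n\epsilon$-optimal audit vector in time polynomial in $L$ and $R/\epsilon$. The vector has a unique equilibrium.

The algorithm guesses the highest type that lies, which splits the other liars into two sides. On each side it builds partial assignments of liars to reports, one type at a time, and keeps only a short list of them. We first define these objects and state the algorithm. We then study how partial assignments can be modified, show that short lists suffice, and prove the theorem.

We use standard facts about linear programming [15]: rational linear programs are solvable in polynomial time, and their optimal values have polynomial bit length. A system of strict inequalities can be solved by maximizing a common slack. If it is feasible, the closure of its solution set is described by the corresponding weak inequalities.

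In particular, we can find $\prec$. For each $i\ne j$ and $k>l$, test whether $k$ and $l$ can simultaneously be the unique, untruthful best responses of $i$ and $j$. If so, $j$ must precede $i$. The penalties are sorted exactly when these requirements are acyclic.

Fix $\iota\in[m]$, and call the types below $\iota$ *liars*. Let $J_k=(\tau_{\iota,k},1)$ for $k>\iota$, and $J_k=(0,1)$ for $k\le\iota$. By the threshold property, all types $i\ge\iota$ are strictly truthful on $\prod_kJ_k$.

**Definition 2 (Plans).** A *plan* is a map $\sigma$ from liars to reports that is nondecreasing along $\prec$. Its *cell* $P_\sigma$ is the set of $p\in\prod_kJ_k$ such that, for each liar $i$, the report $\sigma(i)$ is profitable and is the unique best response.

Each cell is given by strict linear inequalities, and $V$ is affine on it.

For $\iota\ge1$, the *pivot* is the highest liar, $\pi=\iota-1$. The *upper side* consists of the liars $i\succeq\pi$, and the *lower side* of the liars $i\preceq\pi$. When working on the upper side, *beyond* means $\succ$ for types and $>$ for reports. On the lower side it means $\prec$ and $<$.

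**Definition 3 (Tails).** Fix a side, a liar $i$ on it, and a report $k$. A *tail with root $(i,k)$* is a map $s$ from $i$ and the liars beyond $i$ to reports, nondecreasing along $\prec$, with $s(i)=k$. The *reports of the tail* are $k$ and all reports beyond $k$, whether used or not.

Its cell $P_s$ consists of the vectors $(p_l)\in\prod_l J_l$, indexed by these reports, such that for every type $j$ of the tail:

1. $k$ is profitable for $j$;
2. $j$ strictly prefers $s(j)$ to every other report of the tail.

Its value is
$$g_s(p)=\sum_{\text{liars }j\text{ beyond }i}q_jw_{j,s(j)}(p)+\sum_{l\ge\iota,\ l\text{ beyond }k}q_lw_{l,l}(p).$$

On $P_s$, every $s(j)$ is profitable for $j$, so $|g_s|\le R$. If $P_s$ is nonempty, condition 1 reads
$$p_k<h_s:=\min_{j\text{ in the tail}}\tau_{j,k}.$$
The bound $h_s$ is the same for all tails with a given side and root.

**Algorithm 1: TrimmedSearch**

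1. Compute $\prec$ and set $\delta=1/\lceil4mR/\epsilon\rceil$. Let $\mathcal C$ contain the empty plan, for $\iota=0$.
2. For each $\iota=1,\dots,m-1$:
   - On each side, visit the liars $i$ from the outermost one to the pivot. For each report $k$, let $\mathcal F$ be the set of tails with root $(i,k)$ and nonempty cell that consist of $i$ alone or extend a listed tail of the previously visited liar. List the tails in $\mathrm{Trim}(\mathcal F)$, given by Lemma 5.
   - Add to $\mathcal C$ every plan obtained by joining a listed upper tail and a listed lower tail with a common root $(\pi,k)$.
3. For each $\sigma\in\mathcal C$ with nonempty cell, find some $p^\circ\in P_\sigma$. Also find a maximizer $\bar p$, over the closure of $P_\sigma$, of the affine function that equals $V$ on $P_\sigma$. Form $(1-\delta)\bar p+\delta p^\circ$.
4. Return the best vector formed in Step 3.

#### 3.1.1 Characterizing best responses and equilibria

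We first show that cells are all we need to search.

**Lemma 1.** $V^*$ is the supremum of $V$ over the cells of all plans, for all $\iota\in[m]$.

Sorting is defined through unique best responses, but it also constrains ties.

**Lemma 2 (No crossing).** Suppose that $i\prec j$ and $k<l$, or that $i\succ j$ and $k>l$. Fix any $p_k,p_l\in[0,1]$.

(a) Suppose $l$ is profitable for $i$ and $k$ is profitable for $j$. If $U_{i,l}\ge U_{i,k}$ and $U_{j,k}\ge U_{j,l}$, then both are equalities.

(b) Suppose $k$ is profitable for both types. If $i$ weakly prefers $l$ to $k$, so does $j$. If $i$ strictly prefers $l$ to $k$, so does $j$.

As a result, a tail interacts with the rest of a plan only through the audit probability at its root.

**Lemma 3 (Exchange).** Let $p\in P_\sigma$, and let $s$ be the restriction of $\sigma$ to a tail with root $(i,k)$.

(a) The restriction of $p$ lies in $P_s$.

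(b) Let $s'$ have the same side and root, and let $p'\in P_{s'}$ satisfy $p'_k=p_k$. Overwriting $\sigma$ by $s'$ and $p$ by $p'$ gives a plan $\sigma''$ and a vector $p''\in P_{\sigma''}$ with
$$V(p'')-V(p)=n\big(g_{s'}(p')-g_s(p)\big).$$

The next lemma is the key step. The feasible root probabilities of a tail form an interval, and all tails with the same side and root share its right endpoint.

**Lemma 4 (Raising).** Let $s$ have root $(i,k)$, and let $p\in P_s$. For every $z\in[p_k,h_s)$ there is $p'\in P_s$ with $p'_k=z$.

#### 3.1.2 Approximation by short lists of tails

**Lemma 5 (Trimming).** Let $\mathcal F$ be a set of tails with nonempty cells, the same side, and the same root $(i,k)$. In time $\operatorname{poly}(|\mathcal F|,L,1/\delta)$ we can compute a subset $\mathrm{Trim}(\mathcal F)$ with the following properties.

- Its size is at most $\delta^{-2}\operatorname{poly}(L,\log(1/\delta))$, independently of $|\mathcal F|$.
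- For all $s\in\mathcal F$ and $p\in P_s$, there are $s'\in\mathrm{Trim}(\mathcal F)$ and $p'\in P_{s'}$ with
$$p'_k=p_k\qquad\text{and}\qquad g_{s'}(p')\ge g_s(p)-3\delta R.$$

The reason is that, by Lemma 4 and convexity, moving the root probability a $\delta$-fraction of the way to $h_s$ loses at most $2\delta R$. Tails can therefore be compared on a geometric grid. The grid only selects which tails to keep. The equality $p'_k=p_k$ is exact, as Lemma 3 requires.

**Proof of Theorem 1.** Take any plan $\sigma$ and any $p\in P_\sigma$. We claim that the cell of some plan in $\mathcal C$ contains a vector of value at least $V(p)-3mn\delta R$. This is immediate for $\iota=0$.

For $\iota\ge1$, visit the upper side from its outermost liar to the pivot. We modify the plan and the vector so that the tail at the liar just visited is listed. When we reach $i$, the current tail at $i$ consists of $i$ alone or extends a listed tail. Its cell is nonempty by Lemma 3(a), so it belongs to $\mathcal F$. Lemmas 5 and 3(b) replace it by a listed tail, at a loss of at most $3n\delta R$.

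Then do the same on the lower side. These exchanges do not change the upper tail. After $\iota+1\le m$ exchanges in total, the plan belongs to $\mathcal C$, which proves the claim.

Each vector formed in Step 3 lies in its cell, so it is strict. Its value is within $2n\delta R$ of the supremum over that cell. By Lemma 1, the output has value at least
$$V^*-(3m+2)n\delta R\ \ge\ V^*-n\epsilon.$$

There are $O(m^3)$ lists, each of polynomial size by Lemma 5. Each $\mathcal F$ is built from at most $m$ lists, and each nonempty plan in $\mathcal C$ is a pair of listed tails. The running time is therefore polynomial in $L$ and $1/\delta$. ∎

### 3.2 Optimizing Social Welfare

The proof uses only two facts about $w_{i,k}$. It is an affine function of $p_k$, and it is bounded by $R$ in absolute value on truthful and profitable reports. Both hold for $\operatorname{val}(i,k)-\lambda p_k$, an agent's contribution to social welfare.

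**Corollary 1 (Welfare-optimal).** Theorem 1 also holds for social welfare in the worst equilibrium.

For the same reason, the audit cost may depend on the type and the report, with the largest cost used in $R$.

## 4 Faster Audits with Type-Independent Penalties

We now return to the setting of [5, Theorem 1]. As there, we count arithmetic operations and accesses to the input. The proof of Lemma 6 is in Appendix B.

**Theorem 2.** For every standard game with type-independent penalties and every $\epsilon>0$, an $n\epsilon$-optimal audit vector can be computed in time $O(mK\log(2m/K))$, where $K=\min\{m,\lceil R/\epsilon\rceil\}$.

For $k\in[m]$ and $0<\eta\le x_0$, define the *cutoff vector* $p^{k,\eta}$ by
$$p^{k,\eta}_j=0\quad(j\le k),\qquad p^{k,\eta}_j=\frac{x_j-x_k+\eta}{\operatorname{pen}(j)}\quad(j>k),$$
and let
$$T_k=\sum_{j<k}q_j\big(\operatorname{val}(j,k)-x_k\big)+\sum_{j\ge k}q_j\left(\operatorname{val}(j,j)-x_j-\lambda\frac{x_j-x_k}{\operatorname{pen}(j)}\right).$$

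**Lemma 6 (Cutoffs suffice).** In these games, $V(p^{k,\eta})\ge n(T_k-\eta)$. Moreover, no equilibrium of any audit vector gives the principal more than $n\max_kT_k$.

**Proof of Theorem 2.** Prefix sums give all terms of all the $T_k$ in $O(m)$ time, except for $M_k=\sum_{j<k}q_j\operatorname{val}(j,k)$.

To estimate these, process each row $j$ by bisection, starting from the range $\{j+1,\dots,m-1\}$. If the first and last entries of a range differ by at most $\epsilon/2$, treat all its entries as equal to the last one. Otherwise split it into halves.

The row is nonincreasing on this range and falls by at most $2R$. So at most $\min\{2^d,4R/\epsilon\}$ ranges are split at depth $d$. Summing over $d\le\lceil\log_2m\rceil$ gives $O(K\log(2m/K))$ ranges per row.

Add each final range, with weight $q_j$, to a common difference array. One prefix sum then underestimates every $M_k$ by at most $\epsilon/2$. Choose the $k$ with the largest estimate of $T_k$, and return $p^{k,\eta}$ with $\eta=\min\{x_0,\epsilon/2\}$. By Lemma 6, this vector is $n\epsilon$-optimal. ∎

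**Remark 1.** An *adaptive* policy in [5] chooses the audit vector after seeing the distribution of reports. Each of its equilibria is an equilibrium of the vector it chooses. Lemma 6 therefore shows that adaptivity gives no advantage in these games. This was shown in [5, Theorem 4] under the further assumption that $\operatorname{pen}(k)/x_k$ is nonincreasing.

## 5 Hardness of Optimal Audits

The running time in Theorem 2 stays polynomial as $\epsilon\to0$, while that in Theorem 1 does not. The next result shows that this difference is unavoidable, and that Theorem 1 needs both parts of Definition 1.

**Theorem 3.** Unless P = NP, no algorithm computes an $n\epsilon$-optimal audit vector:

(a) in time $\operatorname{poly}(L,\log(1/\epsilon))$ for all standard games with ordered penalties;

(b) in time $\operatorname{poly}(L)$ for all standard games with the threshold property and $R\le21$, where $\epsilon>0$ is a suitable absolute constant;

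(c) in time $\operatorname{poly}(L,R/\epsilon)$ for all games with sorted penalties.

Parts (a) and (c) hold even if the penalty for lying depends only on the true type.

**Proof sketch.** For (a) and (c), we encode Subset Sum in a ladder of reports. Each item has two possible increments in audit probability, and their sum is the audit probability of the top report. For (b), the principal wants each edge of a graph to file a report that is cheap to audit. She can arrange this only by also tempting one of its endpoints. The full proofs are in Appendix C.

## 6 Discussion and Future Work

Efficient audit design does not require all liars to face the same incentives. A threshold and a consistent ranking are enough, and neither suffices alone.

Several questions remain. We have not optimized the polynomial in Theorem 1, which is far above quadratic. The games in Theorem 3(c) have non-monotone valuations, so the complexity of standard games that are only sorted is open. Finally, our audits may miss a lie, but they never accuse a truthful agent and they always satisfy (1). False accusations and undetectable lies would need new ideas.

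## Appendix A: Proofs in Sections 2 and 3

**Proof of Proposition 1.** (a) Choose $\prec$ so that $d$ is nonincreasing along it, and put $z_k=p_kf(k)$. Suppose that $i\prec j$ have unique, untruthful best responses $l$ and $k$ respectively, with $k<l$. The preference of $j$ gives $d_j(z_l-z_k)>x_l-x_k>0$. Since $d_i\ge d_j$,
$$U_{i,l}=x_l-d_iz_l<x_k-d_iz_k.$$
The right side equals $U_{i,k}$ if $k>i$, and is at most $x_i$ otherwise. Both cases contradict the optimality of $l$, so the penalties are sorted. The threshold property follows because, for $i<j<k$,
$$\frac{d_i}{d_j}\le\frac{x_{m-1}-x_i}{x_{m-1}-x_j}\le\frac{x_k-x_i}{x_k-x_j}.$$

(c) The inequality $\Gamma_{i,j}(k)\le x_j-x_i$ rearranges to $\tau_{i,k}\ge\tau_{j,k}$. For sorting, use the natural order. Suppose that $i<j$ have unique best responses $l$ and $k$ respectively, with $j<k<l$. Let $u=U_{j,k}\in(x_j,x_k]$. Then $p_k=(x_k-u)/\operatorname{pen}(j,k)$ and $p_l>(x_l-u)/\operatorname{pen}(j,l)$. Hence
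$$U_{i,l}<u-\frac{x_l-u}{x_l-x_j}\,\Gamma_{i,j}(l)\le u-\frac{x_k-u}{x_k-x_j}\,\Gamma_{i,j}(k)=U_{i,k},$$
a contradiction.

(b) Here
$$\Gamma_{i,j}(k)=(x_j-x_i)\,\frac{a}{a+f(k)/(x_k-x_j)}.$$
The ratio $f(k)/(x_k-x_j)$ is the product of $f(k)/x_k$ and $x_k/(x_k-x_j)$, so it is nonnegative and nonincreasing. Thus (c) applies. ∎

**Proof of Lemma 1.** For $k\ne l$, the affine function $U_{i,k}-U_{i,l}$ is nonzero at $p=0$. So the strict vectors in $(0,1)^m$ are dense in $[0,1]^m$. If $p'$ is close enough to $p$, then $A_i(p')\subseteq A_i(p)$ for all $i$. By continuity of the $w_{i,k}$, we get $\liminf_{p'\to p}V(p')\ge V(p)$. Thus $V^*$ is the supremum over strict vectors in $(0,1)^m$.

Given such a vector, let $\iota$ be its lowest truthful type, which exists because type $m-1$ is truthful. Strict truthfulness of $\iota$ gives $p\in\prod_kJ_k$. All lower types lie, and by sorting their reports form a plan. Its cell contains $p$. ∎

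**Proof of Lemma 2.** (a) The statement is unchanged by swapping $(i,l)$ with $(j,k)$, so assume $i\prec j$ and $k<l$. Profitability gives $i<l$, $j<k$ and $p_l<1$. Also $p_l>0$, since $U_{j,l}\le U_{j,k}\le x_k<x_l$. Both $U_{i,l}$ and $U_{j,l}$ are strictly decreasing in $p_l$.

If one of the two inequalities is strict, a small change in $p_l$ therefore makes both strict and preserves profitability. Set all coordinates other than $k$ and $l$ to $1$. By (1), we then have $A_i=\{l\}$ and $A_j=\{k\}$, which contradicts sorting.

(b) If $U_{i,l}\ge U_{i,k}$, then $l$ is profitable for $i$. By (a), $U_{j,k}>U_{j,l}$ is impossible. If $U_{i,l}>U_{i,k}$, then (a) also excludes $U_{j,k}=U_{j,l}$. ∎

**Proof of Lemma 3.** (a) Only condition 1 of Definition 3 needs proof. The report $\kappa=\sigma(\pi)$ is profitable for the pivot, and hence for every liar by the threshold property. If $k=\kappa$, we are done. Otherwise $k$ is beyond $\kappa$, and $i$ strictly prefers $k$ to $\kappa$. By Lemma 2(b), so does every liar beyond $i$. Thus $k$ is profitable for all of them.

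(b) Both plans agree at the root, so $\sigma''$ is nondecreasing. Also $p''\in\prod_lJ_l$. The vector $p''$ agrees with $p'$ on the reports of the tail, and with $p$ on all reports not beyond $k$. So $k$ is profitable for $i$ and is its unique best response under $p''$.

Let $j$ be a liar beyond $i$. The report $s'(j)$ is profitable and beats the other reports of the tail. Suppose a report $r$ outside the tail is at least as good. Then $r$ is profitable for $j$ and $U_{j,r}\ge U_{j,k}$, while $U_{i,k}>U_{i,r}$. As $k$ is beyond $r$, this contradicts Lemma 2(a).

Now let $j$ be a liar outside the tail, so that $i$ is beyond $j$. The report $\sigma(j)$ is not beyond $k$. It remains profitable and beats all other reports not beyond $k$. Suppose a report $r$ beyond $k$ is at least as good. Then $r$ is profitable for $j$ and $U_{j,r}\ge U_{j,k}$, while $U_{i,k}>U_{i,r}$. This again contradicts Lemma 2(a).

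Hence $p''\in P_{\sigma''}$. The only contributions that can change are those of liars beyond $i$ and of truthful types whose reports are beyond $k$. These are exactly the terms of $g_s$ and $g_{s'}$. ∎

**Proof of Lemma 4.** Note that $z\in J_k$. To *shut* a report $r$ means to choose its audit probability in $J_r$ so close to $1$ that it is profitable for nobody. This is possible by (1).

We use induction on the number of types in the tail. If $i$ is the only one, set $p'_k=z$ and shut the other reports of the tail.

Otherwise, let $j$ be the next liar beyond $i$, let $l=s(j)$, and let $t$ be the restriction of $s$ with root $(j,l)$. The restriction of $p$ lies in $P_t$. This is clear if $l=k$. If $l\ne k$, Lemma 2(b) shows that all types of $t$ strictly prefer $l$ to $k$, so $l$ is profitable for them.

*Case 1: $l=k$.* Since $z<h_s\le h_t$, induction gives $p'\in P_t$ with $p'_k=z$. Report $k$ is profitable for $i$ because $z<h_s$. Type $j$ strictly prefers $k$ to every report beyond $k$, so by Lemma 2(b) type $i$ does too. Thus $p'\in P_s$.

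*Case 2: $l\ne k$.* We first find $y\in[p_l,1)$ such that, when $k$ and $l$ are audited with probabilities $z$ and $y$,
$$U_{i,k}>U_{i,l}\qquad\text{and}\qquad U_{j,l}>U_{j,k}.\tag{2}$$
The second inequality holds for $y=p_l$, because $z\ge p_k$. If the first also holds, take $y=p_l$.

If it does not, then $l$ is profitable for $i$, so $l>i$. For $a\in\{i,j\}$, define the increasing affine function
$$b_a(\zeta)=\frac{x_l-x_k+\zeta\operatorname{pen}(a,k)}{\operatorname{pen}(a,l)}.$$
This is the audit probability of $l$ that makes $a$ indifferent when $k$ is audited with probability $\zeta$. We have $b_i(p_k)<p_l\le b_i(z)$, so $b_i(\zeta_0)=p_l$ for some $\zeta_0\in(p_k,z]$. At that point,
$$b_j(\zeta_0)\ge b_j(p_k)>p_l=b_i(\zeta_0).$$
For $\zeta\in[\zeta_0,h_s)$, report $k$ is profitable for both types, and $b_i(\zeta)\in[p_l,\tau_{i,l})$ is a valid probability. Lemma 2(b), applied at $(\zeta,b_i(\zeta))$, gives $b_j(\zeta)\ge b_i(\zeta)$.

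An affine function that is positive at $\zeta_0$ and nonnegative on $[\zeta_0,h_s)$ is positive on all of $[\zeta_0,h_s)$. Hence $p_l\le b_i(z)<b_j(z)<\tau_{j,l}$, and any $y\in(b_i(z),b_j(z))$ satisfies (2).

By (2) and Lemma 2(b), every type of $t$ strictly prefers $l$ to $k$ at $(z,y)$. So $l$ is profitable for these types, that is, $y<h_t$. Induction gives $p'\in P_t$ with $p'_l=y$. Extend it by setting $p'_k=z$ and shutting the reports strictly between $k$ and $l$.

All constraints for the types of $t$ now hold. Type $i$ strictly prefers $k$ to $l$ and to the shut reports. Suppose $U_{i,r}\ge U_{i,k}$ for some $r$ beyond $l$. Then $r$ is profitable for $i$ and $U_{i,r}>U_{i,l}$, while $l$ is profitable for $j$ and $U_{j,l}>U_{j,r}$. This contradicts Lemma 2(a). Thus $p'\in P_s$. ∎

**Proof of Lemma 5.** Assume $\mathcal F\neq\emptyset$, and let $h$ be the common value of $h_s$. Call the multiples of $\delta R$ in $[-2R,R]$ *levels*. For each $s\in\mathcal F$ and level $v$, let
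$$I_s(v)=\{p_k:\ p\in P_s,\ g_s(p)>v\}.$$
This is the projection of an open convex set, so it is an open subinterval of $(0,h)$, possibly empty. Its endpoints are computed by linear programming and have bit length $\operatorname{poly}(L,\log(1/\delta))$. This bound is uniform, because the programs involve only the input data and $v$.

Let $\zeta_t=h-(1-\delta)^t$. Let $N\ge0$ be the least integer such that $\zeta_N$ exceeds every endpoint smaller than $h$. The bound on bit length gives $N\le\delta^{-1}\operatorname{poly}(L,\log(1/\delta))$.

For each level $v$ and each $t\in\{0,\dots,N\}$, consider the tails with $\zeta_t\in I_s(v)$. If there are any, keep one for which $I_s(v)$ has the smallest left endpoint. This defines $\mathrm{Trim}(\mathcal F)$ and gives the bounds on size and time.

Now fix $s\in\mathcal F$ and $p\in P_s$, and write $z=p_k$. Since $\delta\le1/8$, there is a level $v$ with
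$$g_s(p)-3\delta R\le v<g_s(p)-2\delta R.$$
For each $z'\in[z,h)$, Lemma 4 gives $\tilde p\in P_s$ with $\tilde p_k=z'$. The vector $(1-\delta)p+\delta\tilde p$ lies in $P_s$ and has value at least $g_s(p)-2\delta R>v$. Therefore
$$[z,\ z+\delta(h-z))\subseteq I_s(v).\tag{3}$$
It suffices to find a kept tail $s'$ with $z\in I_{s'}(v)$.

If $z>\zeta_N$, then each of our intervals contains $z$ if and only if it contains $\zeta_N$. So a tail was kept for $(v,N)$, and it works.

Otherwise, take the least $t$ with $\zeta_t\ge z$. Then $t\ge1$ because $\zeta_0<0$, and
$$\zeta_t=\zeta_{t-1}+\delta(h-\zeta_{t-1})<z+\delta(h-z).$$
By (3), $\zeta_t\in I_s(v)$, so some tail $s'$ was kept for $(v,t)$. The interval $I_{s'}(v)$ contains $\zeta_t\ge z$. Its left endpoint is at most that of $I_s(v)$, which is less than $z$. Hence it contains $z$. ∎

## Appendix B: Proofs in Section 4

**Proof of Lemma 6.** The cutoff vector lies in $[0,1]^m$ because $x_j-x_k+\eta\le x_j\le\operatorname{pen}(j)$. Every lie above $k$ yields $x_k-\eta$, while report $k$ yields $x_k$. So types $j\le k$ report $k$, and higher types are truthful. Since $\lambda\le\operatorname{pen}(j)$, the value is at least $n(T_k-\eta)$.

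For the upper bound, fix any $p$ and any equilibrium. Let
$$u=\max\big\{x_0,\ \max_k\,(x_k-p_k\operatorname{pen}(k))\big\},$$
and let $\iota$ be the least type with $x_\iota\ge u$.

A type $j<\iota$ has utility $u$, so all its best responses are at least $\iota$. It contributes at most $\operatorname{val}(j,\iota)-u$.

A type $j\ge\iota$ has utility $x_j$, and $p_j\ge(x_j-u)/\operatorname{pen}(j)$. When truthful, it contributes at most $\operatorname{val}(j,j)-x_j-\lambda(x_j-u)/\operatorname{pen}(j)$. It can lie only if $x_j=u$, and then the same bound holds because valuations are monotone.

So the principal gets at most $n\Phi(u)$, where
$$\Phi(y)=\sum_{j<\iota}q_j\big(\operatorname{val}(j,\iota)-y\big)+\sum_{j\ge\iota}q_j\left(\operatorname{val}(j,j)-x_j-\lambda\frac{x_j-y}{\operatorname{pen}(j)}\right).$$
If $\iota=0$, then $u=x_0$ and $\Phi(u)=T_0$. Otherwise $u\in(x_{\iota-1},x_\iota]$. We have $\Phi(x_\iota)=T_\iota$, and monotonicity of valuations gives $\Phi(x_{\iota-1})\le T_{\iota-1}$. As $\Phi$ is affine, $\Phi(u)\le\max\{T_{\iota-1},T_\iota\}$. ∎

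## Appendix C: Proofs in Section 5

We specify types by their payments and masses. Note that $V(p)$ can be evaluated in polynomial time.

Parts (a) and (c) reduce from Subset Sum, which is NP-complete [10]. We are given positive integers $a_1,\dots,a_N$ with sum $A$, and an integer $0<T<A$. We must decide whether $a(S):=\sum_{i\in S}a_i$ equals $T$ for some $S$.

In both parts, $\operatorname{pen}(i,k)=1/\theta_i$ for $k\ne i$. Such penalties are sorted by Proposition 1(a). Type $i$ compares the values $\theta_ix_k-p_k$ of its lies with the value $\theta_ix_i$ of the truth.

### C.1 Proof of Theorem 3(a)

**Construction.** Put
$$X=2N+3,\qquad\theta_0=\frac1{2X},\qquad\eta=\frac{\theta_0}{XA},\qquad\theta_i=\theta_{i-1}+\eta a_i\ \ (1\le i\le N),\qquad B=\sum_{i=0}^N\theta_i.$$
Thus $\theta_N=(1+1/X)\theta_0\le1/X$. There are three kinds of types:

- *items* $i=0,\dots,N$, with payment $i+1$ and parameter $\theta_i$;
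- a *ladder* $r_0,\dots,r_{N+1}$, where $r_t$ has payment $N+2+t$ and parameter $\theta_N$;
- a *guard* $g$, with payment $x_g=X-(B+\eta T)/\theta_N$ and parameter $\theta_N$.

Since $N\theta_N<(N+1)\theta_0<B+\eta T<B+\theta_N-\theta_0\le(N+1)\theta_N$, the guard lies strictly between $r_0$ and $r_1$.

Let $\lambda=1$. The top type $r_{N+1}$ has mass $1$ and constant valuation $X$. Every other type has mass $\mu=\eta/(10m(X+1))$, and we specify its *score* $\mu\operatorname{val}$:

- Item $i\ge1$ scores $\eta a_i/2$ on reports $k\le r_{i-1}$, zero on $r_{i-1}<k\le r_i$, and $-3$ above $r_i$.
- Item $0$ scores zero up to $r_0$, and $-3$ above.
- The guard scores zero up to $g$, and $-3$ above.
- All remaining scores are zero.

The game is standard. To check the threshold property, let $i<j<k$. If $i$ is not an item, the two types have the same parameter. If it is, then $x_j-x_i\ge1$, and the ratio of their parameters is at most $1+1/X\le(x_k-x_i)/(x_k-x_j)$.

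In any pure equilibrium, the principal's utility is the total score minus $p_{r_{N+1}}$, plus a term in $[-\eta/10,0]$. Let $V_0=-B-\eta T/2>-1$.

**Upper bound.** Fix $p$ and a pure equilibrium. If some type scores $-3$, the utility is below $-2$. Otherwise, let $S$ be the set of items $i\ge1$ that report at most $r_{i-1}$. Let $u_i$ be the utility of item $i$, and let $G_i=\theta_i(u_i-x_{r_0})$.

We have $G_0\le0$, and $G_i\le0$ if item $i$ is truthful. If item $i\ge1$ lies by reporting $k$, then item $i-1$ could do the same, so
$$G_i\le G_{i-1}+\eta a_i(x_k-x_{r_0})\le G_{i-1}+\eta a_i\big(i-\mathbf 1[i\in S]\big).$$
The last increment is nonnegative, so induction gives $G_N\le\eta\sum_iia_i-\eta a(S)$. Item $N$ does not gain by reporting the top type, so
$$p_{r_{N+1}}\ge(N+1)\theta_N-G_N\ge B+\eta a(S),$$
where we used $B=(N+1)\theta_N-\eta\sum_iia_i$. The guard is truthful, so also $p_{r_{N+1}}\ge\theta_N(X-x_g)=B+\eta T$. The utility is therefore at most
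$$\frac{\eta a(S)}2-B-\eta\max\{a(S),T\}=V_0-\frac\eta2\,|a(S)-T|.$$
On a no-instance, this gives $V^*\le V_0-\eta/2$.

**Lower bound.** Suppose $a(S)=T$, and let $\xi\in(0,\eta)$ be small. Audit all reports off the ladder with probability $1$. Set $p_{r_0}=0$ and
$$p_{r_t}-p_{r_{t-1}}=\xi+\begin{cases}\theta_t&t\in S,\\ \theta_{t-1}&t\notin S,\end{cases}\qquad t=1,\dots,N+1.$$
Then $p_{r_{N+1}}=B+\eta T+(N+1)\xi<1$.

Item $i$ gains from a step up the ladder exactly when the increment is below $\theta_i$. So its unique best response is $r_{i-1}$ if $i\in S$, and $r_i$ otherwise. Every increment is at most $\theta_N+\xi$, so counting down from the top gives $p_{r_t}\ge\theta_N(x_{r_t}-x_g)+t\xi$. The guard is thus strictly truthful. Letting $\xi\to0$ gives $V^*\ge V_0-\eta/10$.

Since $n\le2$, evaluating an $n\epsilon$-optimal vector for $\epsilon=\eta/20$ decides the instance. This $\epsilon$ has polynomial bit length. ∎

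### C.2 Proof of Theorem 3(b)

There is a constant $\gamma>0$ such that approximating minimum vertex cover within $1+\gamma$ is NP-hard on graphs of maximum degree three [1]. Let $(W,E)$ be such a graph, without isolated vertices, and let $c^*$ be the size of its minimum cover. Put $N=|W|+|E|$ and $\eta=1/(3(N+1))$. Note that $N\le3|E|\le9c^*$.

**Construction.** The types are:

- one *low type* of mass $1/N$ for each vertex and each edge, with payments $1/(N+1),\dots,N/(N+1)$;
- a *guard* with payment $1$ and mass $1$;
- a type $o$ with payment $2$ and mass $4$;
- one *high type* $k_v$ for each $v\in W$, with distinct payments in $(2,2+\eta]$ and total mass $1$.

Thus $n=7$. Let $\lambda=3$. Let $f(k)=3/\eta$ for high reports, and $f(k)=3$ otherwise.

A low type pays the penalty $(1+\eta)f(k_v)$ at $k_v$, unless it is the vertex $v$ or an edge containing $v$. For all its other lies it pays $f(k)$. Every other type pays $2f(k)$ for a lie $k$.

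A vertex type has valuation $-1$ on high reports. The guard has valuation $-15$ on reports above itself. All other valuations are zero.

The game is standard and $R\le21$. For $i<j<k$, the ratio $\operatorname{pen}(i,k)/\operatorname{pen}(j,k)$ is at most $1$ unless both types are low. In that case it is at most $1+\eta\le(x_k-x_i)/(x_k-x_j)$. So the threshold property holds.

Write $z_k=p_kf(k)$. The audit cost $\lambda p_k$ is $\eta z_k$ at a high report, and $z_k$ elsewhere.

**Lower bound.** Let $C$ be a minimum cover. Do not audit reports below $o$, and set
$$z_o=\tfrac12+\eta,\qquad z_{k_v}=z_o+(x_{k_v}-2)+\begin{cases}-\eta/4&v\in C,\\ +\eta/4&v\notin C.\end{cases}$$
For $k\ge o$ we have $2z_k>x_k-1$, so all types that are not low are strictly truthful.

A low type gets $3/2-\eta$ at $o$. It gets $\eta/4$ more at $k_v$ if $v\in C$ and it is $v$ or an edge containing $v$. It gets strictly less at all other reports. So all edges and all vertices of $C$ file high reports, and the other vertices report $o$.

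Up to $O(\eta)$ per unit mass, these three groups contribute $-3/2$, $-5/2$ and $-2$. The remaining types contribute $-13-O(\eta)$ in total. Hence
$$V^*\ge-15+\frac{|E|-c^*}{2N}-O(\eta).\tag{4}$$

**Extracting a cover.** Let $e(C)$ be the number of edges with an endpoint in $C$. Given any $p$, we find $C\subseteq W$ with
$$V(p)\le-15+\frac{e(C)-|C|}{2N}.\tag{5}$$
Consider the equilibrium in which each type files its lowest best response. All contributions are nonpositive, so $C=\emptyset$ works if the guard lies.

Suppose the guard is truthful. Then $2z_k\ge x_k-1$ for all $k\ge o$, so $z_o\ge1/2$ and $o$ is truthful. The types that are not low contribute at most $-1-4(2+z_o)-2=-11-4z_o$. If $z_o\ge1$, then $C=\emptyset$ works again.

If $z_o<1$, every low type has utility at least $2-z_o>1$, so it reports $o$ or a high type. Per unit mass, it contributes $-2$ at $o$ and at most $\operatorname{val}-2+z_o$ at a high report. Let $C$ be the set of vertices that file high reports.

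Suppose an edge reports $k_v$, which it must strictly prefer to $o$. Take $v$ if it is an endpoint of this edge, and either endpoint otherwise. That vertex has the same penalties as the edge at both $o$ and $k_v$, so it belongs to $C$. Thus at most $e(C)$ edges file high reports, and the low types contribute at most
$$-2+\left(z_o-\tfrac12\right)+\frac{e(C)-|C|}{2N}.$$
Adding $-11-4z_o$ and using $z_o\ge1/2$ proves (5).

Now let $p$ be $n\epsilon$-optimal, and add to $C$ one endpoint of each uncovered edge. By (4) and (5), the resulting cover has size at most
$$|C|+|E|-e(C)\le c^*+14N\epsilon+O(1)\le(1+126\epsilon)c^*+O(1).$$
Graphs of bounded size can be solved exactly. So any constant $\epsilon<\gamma/126$ yields a $(1+\gamma)$-approximation. ∎

### C.3 Proof of Theorem 3(c)

**Construction.** For a scale $\eta>0$, put
$$\xi=\frac\eta{N+3},\qquad\alpha_t=2tA\eta,\qquad\beta_t=\alpha_t+\eta a_t,\qquad H=\sum_{t=1}^N\alpha_t+\eta T.$$
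Consecutive terms of $\alpha_1,\beta_1,\alpha_2,\beta_2,\dots$ increase by at least $\eta>2\xi$.

Create a ladder $r_0,\dots,r_N$ with $x_{r_t}=t+2$. For each $t\in\{1,\dots,N\}$, create four *testers*, and give all testers distinct payments in $(0,1]$. Also create three *anchors*. Each tester and anchor has a target report:

| Type | Payment | Parameter $\theta$ | Target |
|---|---|---|---|
| two testers for $t$ | in $(0,1]$ | $\alpha_t-\xi$ and $\beta_t-\xi$ | $r_{t-1}$ |
| two testers for $t$ | in $(0,1]$ | $\alpha_t+\xi$ and $\beta_t+\xi$ | $r_t$ |
| anchor | $3/2$ | $2\xi$ | $r_0$ |
| anchor | $N+4/3$ | $\frac32(H-\xi)$ | itself |
| anchor | $N+5/3$ | $3(H+\xi)$ | $r_N$ |

Choose $\eta$, of polynomial bit length, so that all these parameters are below $1/(N+2)$. Give the ladder types parameter $1/(N+2)$. Then (1) holds.

Every type has mass $1$, and $\lambda=0$. The valuation is $M=3m(N+2)$ when a type files its target, and zero otherwise. In a pure equilibrium where $c$ types file their targets, the utility lies in $[cM-M/3,\ cM]$.

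**Yes-instances.** Let $a(S)=T$. Audit all reports off the ladder with probability $1$, and set $p_{r_0}=0$. Let the increment $D_t=p_{r_t}-p_{r_{t-1}}$ be $\beta_t$ for $t\in S$, and $\alpha_t$ otherwise. Then $p_{r_N}=H<1$.

Each tester for $t$ strictly gains from all earlier steps of the ladder and strictly loses from all later ones. It takes step $t$ exactly when its parameter exceeds $D_t$. So three of the four have their targets as unique best responses. The same is true of all three anchors. Hence $V^*\ge(3N+3)M-M/3$.

**No-instances.** Fix any $p$ and a pure equilibrium, and again write $D_t=p_{r_t}-p_{r_{t-1}}$. Each of the four testers for $t$ can file its target only if the corresponding one of these inequalities holds:
$$D_t\ge\alpha_t-\xi,\qquad D_t\le\alpha_t+\xi,\qquad D_t\ge\beta_t-\xi,\qquad D_t\le\beta_t+\xi.$$
The middle two are incompatible. So at most three hold, and if three hold, then $D_t$ is within $\xi$ of $\alpha_t$ or of $\beta_t$. If all three anchors file their targets, then $p_{r_0}\le\xi$ and $|p_{r_N}-H|\le\xi$.

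Suppose at least $3N+3$ types file their targets, and let $S$ be the set of $t$ with $|D_t-\beta_t|\le\xi$. Summing the increments gives
$$\eta\,|a(S)-T|\le(N+2)\xi<\eta,$$
so $a(S)=T$. On a no-instance, therefore, $V^*\le(3N+2)M$.

The gap $2M/3$ exceeds $n=m$, and $R$ is polynomial in $N$. An algorithm polynomial in $L$ and $R/\epsilon$, run with $\epsilon=1$, would thus decide Subset Sum in polynomial time. ∎
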